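# Flat Segments of Quasiconvex Functions and the Q-Subdifferential

Claude

*Autonomous unpublished manuscript*

We measure the failure of Q-subdifferentiability at a point by a number between 0 and 1, which we call the Q-defect. For a lower semicontinuous quasiconvex function on $R^n$, consider the vectors $v$ such that the function has a constant, non-minimal value on a translate of $[-v,v]$. We prove that their volume is at most a dimensional constant times the integral of the Q-defect. Hence such a function, if Q-subdifferentiable almost everywhere, is strictly quasiconvex in almost every direction away from its minimizers. For $C^1$ quasiconvex functions with bounded level sets and no critical points other than minimizers, a reverse inequality holds when $n=2$ and fails for every $n\ge3$.

*Keywords:* Q-subdifferential, strict quasiconvexity, directions of line segments, cap coverings

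*Mathematics Subject Classification:* Primary 26B25, Secondary 52A20, 28A75

## 1. Introduction

The Q-subdifferential of Martínez-Legaz and Sach [9] replaces the affine minorants of convex analysis by minorants $f(x)+\varphi(\langle p,\cdot-x\rangle)$, where $\varphi$ is non-decreasing, $\varphi(0)=0$ and $\varphi'(0)=1$. It lies inside both the Fréchet subdifferential and the quasi-subdifferential of Greenberg and Pierskalla [6]; a less restrictive notion was later proposed in [3]. Two results of [9] connect it with generalized convexity. A lower semicontinuous (l.s.c.) function on a convex set, with solid level sets, is quasiconvex if it is densely Q-subdifferentiable. In the other direction, a $C^1$ *strictly* quasiconvex function on $R^n$ is Q-subdifferentiable at its noncritical points. Strictness cannot be omitted in the second result, but convex functions show that it is not necessary either. How much strictness, then, does Q-subdifferentiability force?

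We answer this question by an inequality. Let $\kappa(x)\in[0,1]$ measure the smallest kink that $\varphi$ must be allowed at the origin for a minorant as above to exist at $x$. Let $N(v)$ be the number of non-minimal values that $f$ takes identically on translates of $[-v,v]$. For every l.s.c. quasiconvex $f:R^n\to R\cup\{+\infty\}$ we prove that

$$\int_{R^n}N(v)\,dv\le C_n\int_{\{\inf f<f<+\infty\}}\kappa(x)\,dx .$$

In particular, if such a function is Q-subdifferentiable almost everywhere, the directions of these segments form a null set. Dense Q-subdifferentiability is not enough for this, nor is the existence at every point of a common Fréchet and Greenberg-Pierskalla subgradient. For $C^1$ quasiconvex functions in the plane, with bounded level sets and no critical points other than minimizers, the two integrals are comparable. In that class, strict quasiconvexity in almost every direction, away from the minimizers, characterizes Q-subdifferentiability almost everywhere.

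The closest results that we know concern a single convex body. Ewald, Larman and Rogers [4] showed that the directions of the segments in its boundary form a null set. Larman and Rogers [8] showed that the directions of the boundary segments parallel to a given hyperplane are null within that hyperplane, once the two faces parallel to it are excluded; see [11] for later work. Applied to epigraphs, the theorem of [8] gives our inequality for finite convex functions, where $\kappa=0$. It does not extend to quasiconvex functions, whose uncountably many level sets can together contain boundary segments of every direction. We do not use these theorems, but we borrow from [4] the method of covering by caps with disjoint central parts. We also use an idea familiar from the Monge-Ampère equation (see, e.g., [10]): the finite mass of the second derivatives of a convex function limits its thin sections.

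Section 2 introduces the Q-defect and computes it for smooth functions. Section 3 contains two covering estimates. In Section 4 we prove the inequality, derive its consequences and discuss its sharpness.

## 2. The Q-defect: definition and properties

Throughout, $n\ge2$, $B$ is the closed Euclidean unit ball of $R^n$, and $|A|$ is the Lebesgue outer measure of a set $A$. For $f:R^n\to\bar R$ we write

$$S_\lambda=\{f\le\lambda\},\qquad \sigma(p,\lambda)=\sup_{y\in S_\lambda}\langle p,y\rangle,\qquad \Omega=\{\inf f<f<+\infty\}.$$

**Definition 2.1** ([9]). Let $f(x)$ be finite. A vector $p$ belongs to $\partial^Qf(x)$ if

$$f(y)\ge f(x)+\varphi(\langle p,y-x\rangle)\quad\forall y\in R^n \tag{2.1}$$

for some non-decreasing $\varphi:R\to\bar R$ with $\varphi(0)=0$ and $\varphi'(0)=1$.

For $0<\eta<1$, the function $\chi_\eta(s)=s+\eta|s|$ is an increasing homeomorphism of $R$.

**Definition 2.2.** Let $x\in\Omega$ and $0<\eta<1$. We write $p\in\partial^Q_\eta f(x)$ if (2.1) holds for a non-decreasing $\varphi:R\to\bar R$ that coincides with $\chi_\eta^{-1}$ near $0$. The *Q-defect* of $f$ at $x$ is

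$$\kappa(x)=\inf\{\eta\in(0,1):\partial^Q_\eta f(x)\ne\emptyset\},$$

with $\kappa(x)=1$ if there is no such $\eta$.

Thus $\eta$ is the relative kink $(\varphi'_-(0)-\varphi'_+(0))/(\varphi'_-(0)+\varphi'_+(0))$.

**Proposition 2.3.** *Let $x\in\Omega$ and $0<\eta<1$.*

(i) *$p\in\partial^Q_\eta f(x)$ if and only if*

$$\sigma(p,f(x)+s)\le\langle p,x\rangle+s+\eta|s|\quad\text{for all $s$ near }0. \tag{2.2}$$

*In this case $p\neq0$, and $\varphi$ can be chosen l.s.c. The sets $\partial^Q_\eta f(x)$ increase with $\eta$.*

(ii) *$\partial^Qf(x)=\bigcap_{0<\eta<1}\partial^Q_\eta f(x)$.*

(iii) *If $f$ is differentiable at $x$, every element of $\partial^Q_\eta f(x)$ is a positive multiple of $\nabla f(x)$, and $\kappa(x)=0$ if and only if $\partial^Qf(x)\ne\emptyset$.*

**Proof.** (i) Let $p\in\partial^Q_\eta f(x)$. For small $s$, the inequality $t>\chi_\eta(s)$ implies $\varphi(t)>s$, so (2.1) gives (2.2).

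Conversely, let (2.2) hold for $|s|\le r$. Put $\varphi(t)=-\infty$ for $t\le\chi_\eta(-r)$, and $\varphi(t)=\min\{\chi_\eta^{-1}(t),r\}$ otherwise. This function is non-decreasing and l.s.c. If (2.1) failed at $y$, with $t=\langle p,y-x\rangle$, there would be $s\in[-r,\varphi(t))$ such that $f(y)\le f(x)+s$. Then $t\le\chi_\eta(s)<t$, which is absurd. Finally, $S_{f(x)+s}\ne\emptyset$ for small $s<0$, so (2.2) excludes $p=0$.

(ii) If $\varphi$ is as in Definition 2.1, then $\varphi(\chi_\eta(s))>s$ for small $s\ne0$. This gives (2.2) for such $s$, and for $s=0$ by letting $s\downarrow0$. Conversely, let $p$ belong to the intersection. The function

$$\varphi(t)=\min\big\{t,\ \inf\{f(y)-f(x):\langle p,y-x\rangle\ge t\}\big\}$$

is non-decreasing and satisfies (2.1). For every $\eta$ we have $\chi_\eta^{-1}(t)\le\varphi(t)\le t$ near $0$. Hence $\varphi(0)=0$ and $\varphi'(0)=1$.

(iii) By (2.1), $\langle\nabla f(x),d\rangle\ge\chi_\eta^{-1}(\langle p,d\rangle)$ for all $d$. Taking $d\perp p$ and $d=\pm p$, we obtain $\nabla f(x)=cp$ with $(1+\eta)^{-1}\le c\le(1-\eta)^{-1}$. Consequently $\nabla f(x)$ satisfies (2.2) with $2\eta/(1-\eta)$ in place of $\eta$. The last assertion now follows from (ii). □

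Unless otherwise stated, $f:R^n\to R\cup\{+\infty\}$ is henceforth l.s.c. and quasiconvex. A theorem of Crouzeix [1] (see also [12]) says that a real-valued quasiconvex function on $R^n$ is Fréchet differentiable almost everywhere. Applying it to $\min\{f,k\}$, $k=1,2,\dots$, we see that

$$Z=\{x: f(x)<+\infty,\ f\text{ is not differentiable at }x\}$$

is null. Thus $\{\kappa=0\}$ and $\{x\in\Omega:\partial^Qf(x)\neq\emptyset\}$ differ by a null set.

The function $\kappa$ is Lebesgue measurable. Indeed, $\sigma$ is Borel, being the supremum of the upper semicontinuous functions obtained on replacing $S_\lambda$ by $S_\lambda\cap kB$. By monotonicity it suffices to test (2.2) for rational $s$. So the pairs $(x,p)$ satisfying (2.2) form a Borel set, and the sets $\{\kappa<t\}$ are analytic.

By a *cap* we mean a nonempty set

$$F(\lambda,p,t)=\{y\in S_\lambda:\langle p,y\rangle\ge t\},\qquad p\ne0 .$$

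**Proposition 2.4.** *Let $x\in\Omega$ and $\lambda=f(x)$. Assume that $x$ belongs to a cap $F=F(\lambda,p,t)$ such that $\langle p,\cdot\rangle\le t$ on $\{f<\lambda\}$. Then $f(y)=\lambda$ and $\kappa(y)\ge\kappa(x)$ for all $y\in F\setminus Z$.*

**Proof.** If $f(y)<\lambda$, continuity at $y$ would make $y$ interior to $\{f<\lambda\}$, contrary to $\langle p,y\rangle\ge t$. So $f(y)=\lambda$.

Let $q\in\partial^Q_\eta f(y)$ and $\langle q,d\rangle<0$. By Proposition 2.3(iii), $f(y+\varepsilon d)<\lambda$ for small $\varepsilon>0$, whence

$$\langle p,y\rangle+\varepsilon\langle p,d\rangle\le t\le\langle p,y\rangle .$$

It follows that $\langle p,y\rangle=t$ and that $p$ is a positive multiple of $q$. Therefore $\langle q,x\rangle\ge\langle q,y\rangle$, and (2.2) shows that $q\in\partial^Q_\eta f(x)$. □

We now compute the Q-defect under the following assumption:

(S) *$f$ is quasiconvex and $C^1$ on $R^n$, its level sets are bounded, and $\nabla f\ne0$ on $\Omega$.*

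For $x\in\Omega$ put $F(x)=\{y\in S_{f(x)}:\langle\nabla f(x),y-x\rangle=0\}$. The next proof is a standard marginal function argument (cf. [2, 5]).

**Proposition 2.5.** *Assume* (S) *and let $x\in\Omega$. On $F(x)$, the function $f$ and the direction of $\nabla f$ are constant, and $a=1/\|\nabla f\|$ is affine. If $\alpha$ and $\beta$ are the minimum and maximum of $a$ on $F(x)$, then*

$$\kappa(x)=\frac{\beta-\alpha}{\beta+\alpha}.$$

**Proof.** Let $\lambda=f(x)$ and $u=a(x)\nabla f(x)$. Then $F(x)$ is the set of maximizers of $\langle u,\cdot\rangle$ on $S_\lambda$. Since $\{f<\lambda\}$ is open, $f\ge\lambda$ on $x+u^\perp$. For $y\in F(x)$ we thus have $f(y)=\lambda$ and, by the multiplier rule, $\nabla f(y)=u/a(y)$. Hence $S_{\lambda+s}$ contains a point

$$y+(sa(y)+o(s))u. \tag{2.3}$$

Evaluating $f$ at a convex combination of two such points gives

$$s\big[(1-\theta)a(y)+\theta a(y')\big]\le s\,a((1-\theta)y+\theta y')+o(s).$$

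Both signs of $s$ are allowed, so $a$ is affine on $F(x)$.

Let $y_s$ maximize $\langle u,\cdot\rangle$ on $S_{\lambda+s}$, and put $t_s=\langle u,y_s-x\rangle$. By (2.3), $t_s\ge\max\{\alpha s,\beta s\}+o(s)$. So all cluster points of $y_s$, as $s\to0$, lie in $F(x)$, and $t_s\to0$. The mean value theorem gives

$$s\ge f(y_s)-f(y_s-t_su)=t_s\langle\nabla f(\xi_s),u\rangle,\qquad\|\xi_s-y_s\|\le|t_s|.$$

Along any sequence for which $y_s\to y$, we obtain $t_s\le sa(y)+o(s)$. Therefore

$$\sigma(u,\lambda+s)=\langle u,x\rangle+\max\{\alpha s,\beta s\}+o(s).$$

Only vectors $cu$ with $c>0$ can satisfy (2.2). For them, the inequalities $c\beta\le1+\eta$ and $c\alpha\ge1-\eta$ are necessary, and their strict versions are sufficient. The formula follows. □

## 3. Two covering estimates

Let $K$ be a convex body, that is, a compact convex set with nonempty interior. By John's theorem [7] there are a point $z$ and an ellipsoid $E$ centred at $0$ such that $z+E\subset K\subset z+nE$. We fix such a pair for each $K$ and call $z+\frac12E$ the *nucleus* of $K$. Put $m=2(n+1)$.

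**Lemma 3.1.** *If an affine function $h$ is nonnegative on $K$ and $w$ lies in the nucleus of $K$, then $h\le m\,h(w)$ on $K$.*

**Proof.** The linear part of $h$ is bounded in modulus by $h(z)$ on $E$. Hence $h(w)\ge h(z)/2$, and $h\le(n+1)h(z)$ on $K$. □

The first estimate deals with normalized data.

**Proposition 3.2.** *Let $L\ge1$ and $0<\eta<1$. Let $\Gamma$ be a set of quadruples $(x,v,p,\lambda)\in (R^n)^3\times[0,1]$ with $\|x\pm v\|\le L$ and $L^{-1}\le\|p\|\le L$. Assume that any two of them, not necessarily distinct, satisfy*

$$\langle p,x'\pm v'-x\rangle\le\lambda'-\lambda+\eta|\lambda'-\lambda|. \tag{3.1}$$

*Then the set $V$ of vectors $v$ occurring in $\Gamma$ satisfies $|V|\le C\eta$, where $C$ depends only on $n$ and $L$.*

**Proof.** We may assume $\Gamma\neq\emptyset$. In this proof $C$ denotes various constants depending only on $n$ and $L$. Note that (3.1) implies $\langle p,v\rangle=0$.

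*Step 1: an auxiliary convex function.* Put $\varepsilon=6\eta^2$ and $\psi(\lambda)=\lambda+\lambda^2$. For $\gamma=(x,v,p,\lambda)\in\Gamma$ define

$$q_\gamma=\psi'(\lambda)p,\qquad\ell_\gamma(z)=\psi(\lambda)+\langle q_\gamma,z-x\rangle .$$

Since $1\le\psi'(\lambda)\le3$, (3.1) gives, with $s=\lambda'-\lambda$,

$$\ell_\gamma(x'\pm v')\le\psi(\lambda)+\psi'(\lambda)s+3\eta|s|=\psi(\lambda')-s^2+3\eta|s|\le\psi(\lambda')+\tfrac38\varepsilon .$$

The function

$$g(z)=\sup_{\gamma\in\Gamma}\ell_\gamma(z)+\frac{\varepsilon}{8L}\|z\|$$

is finite, convex and $4L$-Lipschitz. We have $g\ge\ell_\gamma$ everywhere, and $g-\ell_\gamma\le\varepsilon/2$ on $[x-v,x+v]$. Thus $D_\gamma=\{g-\ell_\gamma\le\varepsilon\}$ is a convex body that contains $x\pm v$ and lies in $8LB$. Let $E_\gamma$ be its ellipsoid.

For $t\ge1$, the homothety with centre $x$ and ratio $1/(2t)$ maps $\{g-\ell_\gamma\le t\varepsilon\}$ into $D_\gamma$. Hence

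$$y,y'\in\{g-\ell_\gamma\le t\varepsilon\}\ \Longrightarrow\ y-y'\in4nt\,E_\gamma. \tag{3.2}$$

*Step 2: a covering of $V$.* Choose a maximal subset $J\subset\Gamma$ such that the nuclei of the $D_j$, $j\in J$, are pairwise disjoint. It is countable, and

$$\sum_{j\in J}|E_j|\le C. \tag{3.3}$$

Given $\gamma=(x,v,p,\lambda)$, the nucleus of $D_\gamma$ meets that of some $D_j$, say at $w$. The affine function $h=\ell_\gamma+\varepsilon-\ell_j$ satisfies $h\ge g-\ell_j\ge0$ on $D_\gamma$, and $h(w)\le2\varepsilon$. By Lemma 3.1,

$$0\le g-\ell_j\le h\le2m\varepsilon\quad\text{on }D_\gamma .$$

Apply this at $x\pm v$. Using (3.2) and $\langle q_\gamma,v\rangle=0$, we get

$$v\in4nm\,E_j,\qquad|\langle q_j,v\rangle|\le m\varepsilon .$$

Let $r_j$ be the shortest semiaxis of $E_j$. Since $\max_{E_j}\langle q_j,\cdot\rangle\ge r_j/L$, these two conditions define a set of volume at most $C\varepsilon|E_j|/r_j$. Therefore

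$$|V|\le C\varepsilon\sum_{j\in J}\frac{|E_j|}{r_j}. \tag{3.4}$$

*Step 3: thin ellipsoids.* Fix $r>0$ and put $\rho=9n^{3/2}r$. For the coordinate vectors $e_k$ let

$$\Delta_k(z)=g(z+\rho e_k)+g(z-\rho e_k)-2g(z)\ge0 .$$

The integral of $\Delta_k$ along a line parallel to $e_k$ equals $\rho^2$ times the total increase of the slope of $g$ on that line. It is therefore at most $8L\rho^2$, and so $\int_{8LB}\Delta_k\le Cr^2$.

Suppose $r_j\le r$. Some $e_k$ has a component of modulus at least $n^{-1/2}$ along the shortest axis of $E_j$, and then $\rho e_k\notin8nE_j$. By (3.2) with $t=2$, for every $z\in D_j$ we have $g-\ell_j>2\varepsilon$ at both points $z\pm\rho e_k$. Hence $\Delta_k>2\varepsilon$ on $D_j$. Integrating $\sum_k\Delta_k$ over the disjoint nuclei gives

$$\sum_{r_j\le r}|E_j|\le Cr^2/\varepsilon .$$

Together with (3.3), this yields

$$\sum_{j\in J}\frac{|E_j|}{r_j}=\int_0^\infty\sum_{r_j\le r}|E_j|\,\frac{dr}{r^2}\le C\int_0^\infty\min\{\varepsilon^{-1},r^{-2}\}\,dr=\frac{2C}{\sqrt\varepsilon}.$$

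By (3.4), $|V|$ is at most a constant times $\sqrt\varepsilon=\sqrt6\,\eta$. □

The second estimate removes the normalization.

**Proposition 3.3.** *Assume that the level sets of $f$ are bounded. Let $\mathcal F$ be a family of caps $F(\lambda,p,t)$ whose levels $\lambda$ lie in a bounded interval. Let $U$ be their union, and let*

$$V=\{v: x\pm v\in F\text{ for some }x\in R^n,\ F\in\mathcal F\}.$$

*There is a constant $C_n$, depending only on $n$, with the following properties.*

(i) *$|V|\le C_n|U|$.*

(ii) *If $0<\eta\le\frac12$ and each cap of $\mathcal F$ satisfies*

$$\sigma(p,\lambda+s)\le t+s+\eta|s| \tag{3.5}$$

*for all $s$ in a neighbourhood of $0$, which may depend on the cap, then $|V|\le C_n\eta|U|$.*

**Proof.** The level sets with empty interior are nested, so they lie in one hyperplane. Their caps contribute a null set to $V$, and we discard them.

Let $O\supset U$ be open. For $\delta>0$ let $\mathcal F_\delta$ consist of the caps of $\mathcal F$ such that

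$$\{y\in S_{\lambda+\delta}:\langle p,y\rangle\ge t-\delta\}\subset O .$$

In case (ii) we also require that (3.5) hold for $|s|\le5\delta$ and that $\min_{S_\lambda}\langle p,\cdot\rangle\le t-\delta$. Since the level sets involved are convex bodies, $\mathcal F_\delta$ increases to $\mathcal F$ as $\delta\downarrow0$. Lebesgue outer measure is continuous along increasing sequences. It is therefore enough to assume $\mathcal F=\mathcal F_\delta$ and to prove the estimates with $|O|$ in place of $|U|$.

For each cap $F$, let $\mu$ be the least integer multiple of $\delta$ with $\mu\ge\lambda$, and put

$$K=\{y\in S_\mu:\langle p,y\rangle\ge t-\delta\}.$$

This is a convex body, and $F\subset K\subset O$. Only finitely many values of $\mu$ occur. Run through them in decreasing order, selecting at each stage a maximal family of bodies whose nuclei are disjoint from each other and from those already selected. We obtain countably many bodies $K_i$, with data $\lambda_i,p_i,t_i,\mu_i$ and nuclei $z_i+\frac12E_i$, such that

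$$\sum_i|E_i|\le2^n|O|. \tag{3.6}$$

Attach every cap to an index $i$ such that $\mu\le\mu_i$ and the nuclei of $K$ and $K_i$ have a common point $w$.

(i) The affine function $h=\sigma(p_i,\mu_i)-\langle p_i,\cdot\rangle$ is nonnegative on $S_{\mu_i}\supset K$ and vanishes at some $y_i\in K_i$. Moreover, $K_i=S_{\mu_i}\cap\{h\le b\}$ for some $b>0$. Since $h(w)\le b$, Lemma 3.1 gives $h\le mb$ on $K$. Hence

$$K\subset y_i+m(K_i-y_i)\subset z_i+2mnE_i. \tag{3.7}$$

All vectors $v$ coming from caps attached to $i$ thus lie in $2mnE_i$, and (3.6) proves (i).

(ii) Consider a cap attached to $i$. We have $f(w)>\lambda_i-3\delta$, since otherwise (3.5) would give $\langle p_i,w\rangle\le t_i-\frac32\delta$. Also $f(w)\le\mu<\lambda+\delta$. As $\mu_i<\lambda_i+\delta$, it follows that

$$\mu_i-5\delta<\lambda\le\mu_i. \tag{3.8}$$

Let $T$ be a linear map with $TB=E_i$. By (3.5) and (3.8), the affine function $t+8\delta-\langle p,\cdot\rangle$ is nonnegative on $K_i$. It is at most $9\delta$ at $w$, so Lemma 3.1 gives $\|T^*p\|\le9m\delta$. On the other hand, $\langle p,\cdot\rangle$ equals $t$ on $F$ and takes the value $t-\delta$ on $K$. By (3.7), $\|T^*p\|\ge\delta/(4mn)$.

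For all caps $F$ attached to $i$ and all $x,v$ with $x\pm v\in F$, form the quadruples

$$\Big(T^{-1}(x-z_i),\ \ T^{-1}v,\ \ \frac{T^*p}{5\delta},\ \ 1+\frac{\lambda-\mu_i}{5\delta}\Big).$$

They satisfy the bounds of Proposition 3.2 with $L=20mn$. Condition (3.1) follows from (3.5), because $\langle p,x\rangle=t$ and any two of the levels differ by less than $5\delta$. So the vectors $v$ coming from these caps form a set of outer measure at most a dimensional constant times $\eta|E_i|$. Summing over $i$ and using (3.6) completes the proof. □

## 4. Strict quasiconvexity and Q-subdifferentials

**Definition 4.1.** A segment $[x-v,x+v]$ with $v\ne0$ is *flat* if $x\in\Omega$ and $f$ is constant on it. For $v\neq0$, we denote by $N(v)\in\{0,1,\dots,+\infty\}$ the number of values $f(x)$ such that $[x-v,x+v]$ is flat. We say that $f$ is *strictly quasiconvex on $\Omega$ in the direction* $d\neq0$ if every $x\in\Omega$ satisfies

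$$f(x)<\max\{f(x-sd),f(x+td)\}\quad\forall s,t>0. \tag{4.1}$$

For quasiconvex $f$, the last property holds exactly when no flat segment is parallel to $d$. Indeed, if (4.1) fails for some $s,t$, then $f$ is constant on $[x-sd,x]$ or on $[x,x+td]$.

**Theorem 4.2.** *Let $f:R^n\to R\cup\{+\infty\}$ be l.s.c. and quasiconvex.*

(i) *The function $N$ is measurable and, with $C_n$ depending only on $n$,*

$$\int_{R^n}N(v)\,dv\le C_n\int_\Omega\kappa(x)\,dx. \tag{4.2}$$

(ii) *The vectors $v$ for which there is a flat segment $[x-v,x+v]$ with $\kappa(x)=0$ form a null set.*

**Proof.** Replacing $f$ by $+\infty$ outside $kB$ does not enlarge $\Omega$ or increase $\kappa$. As $k\to\infty$, the resulting families of flat segments increase to that of $f$. We may therefore assume that the level sets are bounded.

Fix a bounded interval $I$, and let $V_I$ be the set of all $v$ for which there is a flat segment $[x-v,x+v]$ with $f(x)\in I$. Constancy on this segment means that

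$$\max\{f(x-v),f(x+v)\}\le\min_{[x-v,x+v]}f.$$

Both sides are l.s.c. in $(x,v)$, so $V_I$ is analytic and hence measurable. Put $\Omega_I=\Omega\cap f^{-1}(I)$ and $W_k=\{x\in\Omega_I:\kappa(x)\ge2^{-k}\}$. We classify the flat segments with $\lambda=f(x)\in I$ by the Q-defect of their midpoints, writing $C$ for the constant of Proposition 3.3.

Suppose first that $\kappa(x)\ge\frac12$. Separating the segment from the nonempty convex set $\{f<\lambda\}$, we obtain a cap that contains the segment and satisfies the hypothesis of Proposition 2.4. This cap lies in $W_1\cup Z$. By Proposition 3.3(i), the vectors $v$ of this class form a set of outer measure at most $C|W_1|$.

Suppose next that $2^{-k-1}\le\kappa(x)<2^{-k}$ with $k\ge1$. Put $\eta=2^{-k}$, choose $p\in\partial^Q_\eta f(x)$, and let $t=\langle p,x\rangle$. By (2.2), the cap $F(\lambda,p,t)$ satisfies (3.5) and the hypothesis of Proposition 2.4, so it lies in $W_{k+1}\cup Z$. It contains $x\pm v$, because $\langle p,\pm v\rangle\le0$ forces $\langle p,v\rangle=0$. By Proposition 3.3(ii), this class contributes at most $C2^{-k}|W_{k+1}|$.

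If $\kappa(x)=0$, such a choice of $p$ is possible for every $\eta\in(0,\frac12]$, and all the caps lie in the bounded set $S_{\sup I}$. This class contributes at most $C\eta|S_{\sup I}|$ for every such $\eta$, hence a null set. Since $I$ is arbitrary, (ii) follows.

Adding the contributions, we obtain

$$|V_I|\le C\sum_{k\ge1}2^{1-k}|W_k|\le4C\int_{\Omega_I}\kappa .$$

Now sum over the half-open dyadic intervals $I$ of length $2^{-j}$. As $j\to\infty$, the number of these intervals with $v\in V_I$ increases to $N(v)$. Monotone convergence gives (i). □

**Corollary 4.3.** *Let $f:R^n\to R\cup\{+\infty\}$ be l.s.c. and quasiconvex. If $\partial^Qf(x)\ne\emptyset$ for almost every $x\in\Omega$, then $f$ is strictly quasiconvex on $\Omega$ in almost every direction.*

**Proof.** By Proposition 2.3(ii) and (4.2), the set $V=\{N>0\}$ is null. Every $d\neq0$ parallel to a flat segment belongs to the null set $\bigcup_{j\ge1}jV$. □

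At the points of Q-subdifferentiability themselves, no assumption on the function is needed.

**Corollary 4.4.** *Let $f:R^n\to\bar R$ be arbitrary. For almost every $d\in R^n$,* (4.1) *holds simultaneously at all $x\in\Omega$ with $\partial^Qf(x)\ne\emptyset$.*

**Proof.** Let $g_k$ be the greatest l.s.c. quasiconvex minorant of $\max\{f,-k\}$, and let $V_k$ be the null set given by Theorem 4.2(ii) for $g_k$. Suppose that $x\in\Omega$, $p\in\partial^Qf(x)$, and (4.1) fails for some $d\ne0$ and $s,t>0$. Then $\langle p,d\rangle=0$ by (2.2).

Take an integer $k>|f(x)|$. For each $\eta$, Proposition 2.3 provides an l.s.c. quasiconvex minorant of $f$ of the form required in Definition 2.2, and this is also a minorant of $g_k$. Hence $g_k(x)=f(x)>\inf g_k$, the Q-defect of $g_k$ at $x$ is zero, and $g_k\ge f(x)$ on $[x-sd,x+td]$. The opposite inequality holds on this segment by quasiconvexity. So $d\in jV_k$ for large integers $j$, and $\bigcup_{j,k}jV_k$ is null. □

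In the plane, (4.2) can be reversed under assumption (S).

**Theorem 4.5.** *Let $n=2$ and assume* (S). *Then*

$$\frac14\int_\Omega\kappa\le\int_{R^2}N\le\frac12\int_\Omega\kappa .$$

*In particular, $f$ is Q-subdifferentiable almost everywhere if and only if it is strictly quasiconvex on $\Omega$ in almost every direction.*

**Proof.** Call $F(x)$ an *edge* if it is not a singleton. Distinct edges are disjoint, each level has countably many, and every flat segment lies in one. Let $N^*(v)$ be the number of edges containing a translate of $[-v,v]$. A level set has at most two edges parallel to $v$, so $N\le N^*\le2N$. We shall prove the identity

$$\int_{R^2}N^*=\frac12\int_\Omega\kappa. \tag{4.3}$$

For an edge $F$, let $l_F$ be its length and let $\alpha_F,\beta_F$ be as in Proposition 2.5. By that proposition, $\kappa$ vanishes off the edges, and the mean of $1/\|\nabla f\|$ over $F$ is $(\alpha_F+\beta_F)/2$. The coarea formula gives

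$$\int_\Omega\kappa=\frac12\int\sum_{F\subset f^{-1}(\lambda)}l_F(\beta_F-\alpha_F)\,d\lambda. \tag{4.4}$$

Enumerate the pairs $(J_0,J_1)$ of open segments with rational endpoints that lie on distinct lines parallel to the same coordinate axis, and along which the derivative of $f$ does not vanish. Every edge meets both members of some pair. Assign it to the first such pair.

Fix a pair. For $\lambda\in f(J_0)\cap f(J_1)$, let $y_i(\lambda)$ be the point of $J_i$ where $f=\lambda$, and let $\theta(\lambda)$ be a continuous polar angle of $y_1(\lambda)-y_0(\lambda)$. These functions are $C^1$. The only edge of level $\lambda$ that can be assigned to the pair is $F(y_0(\lambda))$. Let $\Lambda$ be the set of levels for which it is so assigned. The compact-valued map $F(\cdot)$ is upper semicontinuous, so $\Lambda$ and the length of this edge are Borel.

For $\lambda\in\Lambda$, let $u$ be the outer unit normal of the edge $F=F(y_0(\lambda))$. Differentiating $f(y_i(\lambda))=\lambda$ gives $\langle u,y_i'\rangle=1/\|\nabla f(y_i)\|$. Since $1/\|\nabla f\|$ is affine on $F$,

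$$|\theta'(\lambda)|=\frac{|\langle u,y_1'-y_0'\rangle|}{\|y_1-y_0\|}=\frac{\beta_F-\alpha_F}{l_F}.$$

The edge contains a translate of $[-v,v]$ exactly when $v=t(\cos\theta(\lambda),\sin\theta(\lambda))$ with $|t|\le l_F/2$. The map $(t,\lambda)\mapsto v$ has Jacobian of modulus $|t\theta'(\lambda)|$. By the area formula, the edges assigned to our pair contribute

$$\int_\Lambda\frac{l_F^2}{4}|\theta'(\lambda)|\,d\lambda=\frac14\int_\Lambda l_F(\beta_F-\alpha_F)\,d\lambda$$

to $\int N^*$. Summing over the pairs and comparing with (4.4) proves (4.3), and hence both inequalities. The last assertion follows from them, Proposition 2.3(iii) and Corollary 4.3, since $0\in\partial^Qf(x)$ at every minimizer. □

**Remark 4.6.** Neither an arbitrarily small kink in Corollary 4.3 nor a higher dimension in Theorem 4.5 can be allowed. Fix $0<c<1$ and put $w(t)=c(\cos t,\sin t,0,\dots,0)$. The distance from $x$ to $[-w(t),w(t)]$ is $c$-Lipschitz in $t$, so it equals $t$ for exactly one $t=\tau(x)\ge0$. The function $\tau$ is Lipschitz, and

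$$\{\tau\le t\}=tB+[-w(t),w(t)].$$

If $t=\tau(x)>0$, write $x=sw(t)+tu$, where $sw(t)$ is the nearest point of the segment. By the implicit function theorem, $\tau$ is $C^1$ near $x$ and

$$\nabla\tau(x)=\frac{u}{1+s\langle u,w'(t)\rangle}.$$

Hence $f=\tau^2$ satisfies (S), and its gradient is everywhere both a Fréchet and a Greenberg-Pierskalla subgradient. The maximal flat segments are the sets $tu+[-w(t),w(t)]$ with $t>0$, $\|u\|=1$ and $u\perp w(t)$. By Proposition 2.5, $\kappa=|\langle u,w'(t)\rangle|$ on them, and $\kappa=0$ elsewhere.

For $n=2$, every direction is that of a flat segment, although $\kappa\le c$ everywhere. For $n\ge3$, all flat segments are parallel to one two-dimensional plane. Thus $N=0$ almost everywhere, although $\kappa>0$ on a nonempty open set.

**Remark 4.7.** In Corollary 4.3, a set of full measure cannot be replaced by a dense open set. Take $n=2$ and a closed nowhere dense set $A\subset[0,+\infty)$ of infinite measure. In the preceding construction, replace the angle $t$ of $w(t)$ by $|A\cap[0,t]|$. The new function $\tau$ is Lipschitz and quasiconvex, and it has flat segments in every direction. If $0<\tau(x)\notin A$, then $w$ is constant near $\tau(x)$, so the outer unit normal at $x$ satisfies (2.2) for every $\eta$. Hence $\partial^Q\tau\ne\emptyset$ on a dense open set.

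**Remark 4.8.** The linear dependence on $\kappa$ in (4.2) is optimal in every dimension. For $0<c<1$, let $f(x)=x_n/(1+cx_1)$ on

$$\{x:\ |x_i|\le1\ \ (i<n),\quad 0\le x_n\le1+cx_1\},$$

and $f=+\infty$ elsewhere. This domain has volume $2^{n-1}$. At level $\lambda\in(0,1]$, the vector $e_n-c\lambda e_1$ satisfies (2.2) with $\eta=c$, so $\kappa\le c$. On the other hand, $N(v)\ge1$ whenever $v\ne0$, $|v_i|\le1$ for $i<n$, and $v_n=c\lambda v_1$ for some $\lambda\in(0,1]$. These vectors fill a set of volume $2^{n-2}c$. Letting $c\to0$ shows that the integrand $\kappa$ cannot be replaced by a function of $\kappa$ that vanishes at $0$ and is $o(\kappa)$.
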